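\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Cor}[Lem]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Lem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\orho}{\overline{\varrho}}

\begin{document}

\begin{center}
{\bfseries\Large Optimal rates of estimation for a jump-type Heston model\\[2mm]
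under arbitrary bounded microstructure noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnote{\textit{2020 Mathematics Subject Classifications}: 62M05, 62F35, 62C20, 60F17, 91G70.}
\footnote{\textit{Key words and phrases}: jump-type Heston model, microstructure noise, minimax rate, strong approximation, stochastic geyser problem.}}

\begin{abstract}
The log-price in a jump-type Heston model is observed on $[0,T]$ with an error about which nothing is known except that it is bounded by $\varepsilon$. Under the strict Feller condition and without error, the drift parameters can be estimated at rate $T^{-1/2}$. We prove that for every fixed $\varepsilon>0$ they remain consistently estimable, but the optimal rate is $1/\log T$. More generally, the optimal rate is $\varepsilon/\log T$ for $T^{-\gamma}\le\varepsilon\le\log T$ with $\gamma<1/2$, and it is $T^{-1/2}$ for $\varepsilon=O(T^{-1/2})$. The upper bounds need a small exponential moment of the jumps. The lower bound rests on a coupling of Koml\'os--Major--Tusn\'ady type whose error is proportional to the distance between the parameters. We also prove that, on a fixed interval, the optimal rate for the volatility of the volatility and for the correlation is $\varepsilon^{1/4}$.
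\end{abstract}

\section{Introduction}

Likelihood inference for Heston models with continuous observations relies on the fact that the volatility can be read off from the price. This uses the price path at arbitrarily small scales, where recorded prices are dominated by rounding and by the bid--ask spread. It is therefore natural to ask how much of the theory survives a small error of observation.

Barczy and Pap \cite{BP} studied the maximum likelihood estimator (MLE) for Heston models without jumps. Barczy, Ben Alaya, Kebaier and Pap \cite{BBKP} treated the model
\begin{equation}\label{model}
\begin{cases}
\dd Y_t=\kappa(\theta-Y_t)\,\dd t+\sigma\sqrt{Y_t}\,\dd W_t,\\
\dd S_t=\mu S_t\,\dd t+S_t\sqrt{Y_t}\,(\varrho\,\dd W_t+\orho\,\dd B_t)+S_{t-}\,\dd L_t,
\end{cases}
\end{equation}
where $\theta,\kappa,\sigma>0$, $\mu\in\RR$, $|\varrho|<1$ and $\orho=\sqrt{1-\varrho^2}$. Here $(W,B)$ is a standard Wiener process, and $L$ is an independent L\'evy process with no Gaussian part and with jumps greater than $-1$. They showed that $\sigma$ and $\varrho$ are functions of the price path. For known $\sigma$, $\varrho$ and law of $L$, they proved that the MLE of $\psi=(\theta,\kappa,\mu)$ is asymptotically normal at rate $T^{-1/2}$ when $\theta\kappa>\sigma^2/2$. They left open how much harm microstructure effects do to these two results. For recent work on discrete but exact observations of $Y$, see Ning \cite{Ning}.

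The usual theory of microstructure noise gives the errors a probabilistic structure which allows them to be averaged out. See Gloter and Jacod \cite{GJ}, Zhang et al.\ \cite{ZMA} and, for dependent errors, Li and Linton \cite{LL}. Li and Mykland \cite{LM} showed that the conclusions can fail when that structure does, for instance under rounding. We assume only that the observed process $Z$ and the log-price $X=\log S$ satisfy
\begin{equation}\label{noise}
\sup_{t\in[0,T]}|Z_t-X_t|\le\varepsilon .
\end{equation}
This is what one knows if the efficient price lies between the bid and the ask. The error may depend on the whole path of $X$.

Our aim is to find the optimal rates of estimation under \eqref{noise} when $\theta\kappa>\sigma^2/2$. For each of $\theta$, $\kappa$ and $\mu$, in the statistical setting of \cite{BBKP} and under a small exponential moment of the jumps of $X$, the answer is the following.
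\begin{center}
\begin{tabular}{l|l}
size of the error & optimal rate\\ \hline
$\varepsilon=O(T^{-1/2})$ & $T^{-1/2}$\\
$T^{-\gamma}\le\varepsilon\le\log T$ for some $\gamma<1/2$ & $\varepsilon/\log T$\\
in particular, $\varepsilon>0$ fixed & $1/\log T$
\end{tabular}
\end{center}
Thus an error of fixed size causes no permanent bias, but it rules out every polynomial rate. Our bounds do not match when $\varepsilon\sqrt T$ tends to infinity more slowly than every power of $T$, see Remark \ref{gap}.

The closest earlier results concern R\'enyi's stochastic geyser problem. B\'artfai \cite{Bartfai} proved that, under an exponential moment, the step distribution of a random walk is determined by one path known up to errors $o(\log n)$; see also Erd\H{o}s and R\'enyi \cite{ER}. Our upper bound is a quantitative form of their idea, which is to look at large deviations over windows of logarithmic length. Koml\'os, Major and Tusn\'ady \cite{KMT} showed that errors $C\log n$ can hide everything except the mean and the variance. Zaitsev \cite{Zaitsev} made the constants explicit in a multidimensional version, and Merlev\`ede and Rio \cite{MR} and Bashtova and Shashkin \cite{BS} treated Markov chains and cumulative processes.

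These strong approximations compare a process with a Wiener process. Applied to two non-Gaussian models, they give an error of order $\log T$ however close the two parameters are, so they yield no lower bound for bounded $\varepsilon$. We prove instead that two Heston models with the same long-run mean and variance of the log-price can be coupled so that
\[
\EE\sup_{t\le T}|X_t-X'_t|\le C\,|\psi-\psi'|\log T .
\]
The proof keeps the dyadic scheme of \cite{KMT}, but uses neither quantile transforms nor conditional densities. We integrate by parts about $\log T$ times on the Wiener space, and so convert the score, which has size $\sqrt T$, into a displacement of the path of size $\log T$. Integration by parts was used for strong approximation, in a different way, by Chatterjee \cite{Cha}. The fact that iterating it produces cumulants is due to Nourdin and Peccati \cite{NP}.

Section \ref{prel} contains moment bounds and the properties of the long-run cumulant generating function. In Section \ref{upper} we construct the estimator of $\psi$ (Theorem \ref{Thm_upper}). Section \ref{coupling} is devoted to the coupling (Theorem \ref{Thm_coupling}), from which we derive the optimal rates in Section \ref{lower} (Theorem \ref{Thm_lower} and Corollary \ref{Cor_rates}). Section \ref{diffusion} deals with $\sigma$ and $\varrho$, whose optimal rate on a fixed interval is $\varepsilon^{1/4}$ (Theorem \ref{Thm_sigma}). The appendices contain two integration by parts formulas and a lemma on tracking a martingale.

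\section{Preliminaries}\label{prel}

The initial values $Y_0=y_0>0$ and $S_0=1$ are fixed, and the law of $L$ is known. Until Section \ref{diffusion}, so are $\sigma$ and $\varrho$. Put
\[
a=\theta\kappa,\qquad R=\sqrt Y,\qquad \bW=(W,B),\qquad \bn=(\varrho,\orho),\qquad
\Psi=\{\psi\in(0,\infty)^2\times\RR: a>\sigma^2/2\}.
\]
For $\psi\in\Psi$, Proposition 2.1 of \cite{BBKP} shows that \eqref{model} has a unique strong solution, that $Y>0$, and that
\begin{equation}\label{X}
X_t=\mu t-\frac12\int_0^tY_s\,\dd s+\int_0^tR_s\,\bn\cdot\dd\bW_s+J_t .
\end{equation}
Here $J_t=L_t+\sum_{s\le t}(\log(1+\Delta L_s)-\Delta L_s)$ is a L\'evy process without Gaussian part, independent of $\bW$. By It\^o's formula,
\begin{equation}\label{R}
\dd R_t=\Bigl(\frac{a-\sigma^2/4}{2R_t}-\frac{\kappa R_t}2\Bigr)\dd t+\frac\sigma2\,\dd W_t .
\end{equation}

An \emph{$\varepsilon$-observation} is a c\`adl\`ag process $Z$, defined jointly with a copy of $X$, which satisfies \eqref{noise}. We write $\sup_Z$ for the supremum over all of them. An estimator is a measurable function of $(Z_t)_{t\le T}$, which may depend on $T$ and $\varepsilon$.

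We fix a compact convex set $\cK\subset\Psi$ with non-empty interior. Constants $c,C>0$ may change from line to line. They are uniform in $\psi\in\cK$ and, until Section \ref{diffusion}, depend neither on $T$ nor on $\varepsilon$. The norm of $L^\nu(\PP)$ is $\|\cdot\|_\nu$, and $(\cF_t)$ is the filtration of $(\bW,J)$. The dot product is extended bilinearly to complex vectors.

\begin{Lem}\label{moments}
For all $t\ge0$, all bounded intervals $I$ and all $\nu\ge1$,
\begin{gather*}
\EE\ee^{cY_t}\le C,\qquad \EE\exp\Bigl\{c\int_I(Y_s+Y_s^{-1})\,\dd s\Bigr\}\le C\ee^{C|I|},\\
\|Y_t\|_\nu\le C\nu,\qquad \Bigl\|\int_I(Y_s+Y_s^{-1})\,\dd s\Bigr\|_\nu\le C(|I|+\nu).
\end{gather*}
\end{Lem}

\begin{proof}
Let $g(y)=(\ee^y/y)^{\eta}\ge1$, and let $\mathcal A$ be the generator of $Y$. For small $\eta>0$,
\[
\frac{\mathcal Ag(y)}{\eta g(y)}=a+\kappa-\sigma^2\eta-\Bigl(\kappa-\frac{\sigma^2\eta}2\Bigr)y-\Bigl(a-\frac{\sigma^2(1+\eta)}2\Bigr)\frac1y\le C-c\Bigl(y+\frac1y\Bigr).
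\]
In particular $\mathcal Ag\le C-g$, so $\sup_t\EE g(Y_t)\le C$. Moreover, for suitable $c$ and $C$, the process $g(Y_t)\exp\{\int_s^t(c(Y_u+Y_u^{-1})-C)\,\dd u\}$, $t\ge s$, is a supermartingale. This gives the first two bounds, and they imply the other two.
\end{proof}

For $h=(h_1,h_2,h_3)\in\RR^3$ define the process $v^h=(v^h_1,v^h_2)$ by
\begin{equation}\label{vh}
\sigma R\,v^h_1=h_1-h_2Y,\qquad R\,\bn\cdot v^h=h_3 .
\end{equation}
It is linear in $h$, and $|v^h|^2\le C|h|^2(Y+Y^{-1})$. If $|h|\le c$, Novikov's condition holds by Lemma \ref{moments}. By Girsanov's theorem, the density
\begin{equation}\label{girsanov}
\exp\Bigl\{\int_0^Tv^h\cdot\dd\bW-\frac12\int_0^T|v^h|^2\,\dd t\Bigr\}
\end{equation}
then turns the parameter $(a,\kappa,\mu)$ into $(a,\kappa,\mu)+h$ on $[0,T]$; compare \cite[Lemma 3.1]{BBKP}. The exponential moments show that \eqref{girsanov} is differentiable in $L^1$ at $h=0$. By Pinsker's inequality, the total variation distance of the two laws is at most $C|h|\sqrt T$.

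For complex $q$ near $0$ put
\begin{gather*}
D(q)=(\kappa-\varrho\sigma q)^2+\sigma^2(q-q^2),\qquad p(q)=\frac{\kappa-\varrho\sigma q-\sqrt{D(q)}}{\sigma^2},\\
b(q)=(b_1(q),b_2(q))=q\,\bn+(\sigma p(q),0),\qquad \Lambda(q)=\Lambda(q;\psi)=\mu q+a\,p(q).
\end{gather*}
The function $\Lambda$ is the long-run cumulant generating function of $X-J$, see Keller-Ressel \cite{KR}. We have $p(0)=0$ and
\begin{equation}\label{riccati}
b(q)\cdot b(q)=q+2\kappa p(q).
\end{equation}
Differentiating twice, we obtain the long-run mean and variance
\begin{equation}\label{mv}
\fm=\Lambda'(0)=\mu-\frac\theta2,\qquad
\fv=\Lambda''(0)=\theta\Bigl(\Bigl(\varrho-\frac\sigma{2\kappa}\Bigr)^2+\orho^2\Bigr).
\end{equation}
We fix $r_0>0$ such that, for all $\psi\in\cK$, the function $p$ is analytic on $\{|q|<2r_0\}$ and $\sigma|b_1(q)|\le\kappa/2$ there.

\begin{Lem}\label{ident}
For each $q_0\in(0,r_0)$ there are a finite set $Q\subset[-q_0,q_0]$ and $c>0$ such that
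\[
\max_{q\in Q}|\Lambda(q;\psi)-\Lambda(q;\psi')|\ge c\,|\psi-\psi'|,\qquad\psi,\psi'\in\cK .
\]
\end{Lem}

\begin{proof}
As $D$ is quadratic, $(\sqrt D)''$ is a constant multiple of $D^{-3/2}$. Hence
\begin{equation}\label{D}
(\Lambda''(q)/\fv)^{-2/3}=D(q)/\kappa^2 .
\end{equation}
The coefficient of $q^2$ on the right is $-\sigma^2\orho^2/\kappa^2$. Together with \eqref{mv}, this expresses $\psi$ as a smooth function of the first four derivatives of $\Lambda$ at $0$.

Consider the functions $(\Lambda(\cdot;\psi)-\Lambda(\cdot;\psi'))/|\psi-\psi'|$. They are analytic and uniformly bounded on $\{|q|\le r_0\}$, and the vectors of their first four derivatives at $0$ stay away from zero. By Montel's theorem and the identity theorem, their suprema over $[-q_0,q_0]$ stay away from zero. By equicontinuity, the same holds for their maxima over a fine enough grid.
\end{proof}

\section{Consistent estimation of the drift parameters}\label{upper}

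In this section we assume
\begin{equation}\label{expmom}
\EE\ee^{c|J_1|}<\infty\quad\text{for some }c>0,
\end{equation}
and write $\Lambda_J(q)=\log\EE\ee^{qJ_1}$. This covers normal and exponential jump sizes and puts no restriction on the small jumps.

\begin{Thm}\label{Thm_upper}
Under \eqref{expmom} there are estimators $\widetilde\psi=\widetilde\psi_{T,\varepsilon}$ such that
\[
\lim_{A\to\infty}\limsup_{T\to\infty}\ \sup_{0<\varepsilon\le\log T}\ \sup_{\psi\in\cK}\ \sup_Z\
\PP\Bigl(|\widetilde\psi-\psi|>A\,\frac{T^{-1/2}+\varepsilon}{\log(2+\varepsilon\sqrt T)}\Bigr)=0 .
\]
\end{Thm}

The estimator fits empirical exponential moments of increments over blocks, a device also used by Duffield et al.\ \cite{Duf}. The parameter acts throughout a block, whereas the noise acts only at its two ends.

\begin{proof}
Let $\alpha=2a/\sigma^2$ and $c_t(\kappa)=\sigma^2(1-\ee^{-\kappa t})/(2\kappa)$. Recall that, for small real $z$,
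\begin{equation}\label{laplace}
\EE(\ee^{zY_{s+t}}\mid\cF_s)=(1-zc_t(\kappa))^{-\alpha}\exp\Bigl\{\frac{z\ee^{-\kappa t}Y_s}{1-zc_t(\kappa)}\Bigr\}.
\end{equation}
Let $q$ be real with $|q|\le2q_0$, where $q_0$ is a small constant. By \eqref{riccati}, the process
\[
\exp\{q(X_t-J_t)+p(q)(Y_t-y_0)-t\Lambda(q)\}
\]
is the stochastic exponential of $\int R\,b(q)\cdot\dd\bW$. It is a martingale by Lemma \ref{moments}. The corresponding change of measure keeps $a$ and replaces $\kappa$ by $d=\kappa-\sigma b_1(q)\ge\kappa/2$. Applying \eqref{laplace} under the new measure, we get
\begin{equation}\label{cond}
\EE(\ee^{q(X_{t+H}-X_t)}\mid\cF_t)=\exp\{H(\Lambda(q)+\Lambda_J(q))+k_0+k_1Y_t\},
\end{equation}
where
\[
k_0=-\alpha\log(1+pc_H(d)),\qquad k_1=p-\frac{p\,\ee^{-dH}}{1+pc_H(d)} .
\]
Uniformly in $H$, these two numbers are $O(|q|)$ and have bounded gradients in $\psi$.

Let $1\le H\le T$ and $n=\lfloor T/H\rfloor$, and let $\Delta_j$ denote the increment over $((j-1)H,jH]$. Put
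\[
\widehat M(q)=\frac1n\sum_{j=1}^n\ee^{q\Delta_jZ},\qquad
M^\circ(q)=\frac1n\sum_{j=1}^n\ee^{q\Delta_jX},\qquad M(q;\psi)=\EE M^\circ(q).
\]
By \eqref{laplace} and \eqref{cond}, the function $\log M(q;\psi)-H(\Lambda(q;\psi)+\Lambda_J(q))$ and its gradient in $\psi$ are bounded, uniformly in $H$ and $n$. Take $Q$ from Lemma \ref{ident}. There is a constant $H_0\ge1$ such that, for $H\ge H_0$,
\[
\max_{q\in Q}|\log M(q;\psi)-\log M(q;\psi')|\ge cH|\psi-\psi'| .
\]
Let $\widetilde\psi$ be a measurable minimizer over $\cK$ of $\max_{q\in Q}|\log\widehat M(q)-\log M(q;\cdot)|$. Since $|\log\widehat M(q)-\log M^\circ(q)|\le2|q|\varepsilon$, we have, whatever $Z$ is,
\begin{equation}\label{error}
|\widetilde\psi-\psi|\le\frac CH\Bigl(\varepsilon+\max_{q\in Q}\Bigl|\log\frac{M^\circ(q)}{M(q;\psi)}\Bigr|\Bigr).
\end{equation}

Put $U_j=\exp\{q\Delta_jX-H(\Lambda(q)+\Lambda_J(q))\}$ for $q\in Q$. Then $c\le\EE U_j\le C$, and \eqref{cond} at $2q$ gives $\EE U_j^2\le C\ee^{CH}$. The variables $U_j-\exp\{k_0+k_1Y_{(j-1)H}\}$ are martingale differences. By \eqref{laplace} and Lemma \ref{moments}, the covariance of $\ee^{k_1Y_s}$ and $\ee^{k_1Y_t}$ is $O(\ee^{-\kappa|t-s|})$. Hence, with a constant $C_1$,
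\[
\Bigl\|\frac{M^\circ(q)}{M(q;\psi)}-1\Bigr\|_2\le\frac{C\ee^{C_1H}}{\sqrt T}.
\]
Choose $H=H_0+(2C_1)^{-1}\log(2+\varepsilon\sqrt T)$. The right-hand side becomes $C(2+\varepsilon\sqrt T)^{1/2}T^{-1/2}$. This is at most $C(T^{-1/2}+\varepsilon)$, and it tends to $0$ uniformly in $\varepsilon\le\log T$. The theorem follows from \eqref{error} and Chebyshev's inequality.
\end{proof}

\section{Coupling of two models}\label{coupling}

By \eqref{mv}, the parameters with given values of $\fm$ and $\fv$ form a smooth curve
\begin{equation}\label{curve}
\kappa\longmapsto\Bigl(\theta(\kappa),\ \kappa,\ \fm+\frac{\theta(\kappa)}2\Bigr),\qquad
\theta(\kappa)=\frac{\fv}{(\varrho-\sigma/(2\kappa))^2+\orho^2}.
\end{equation}

\begin{Thm}\label{Thm_coupling}
Let the law of $L$ be arbitrary, and let $\psi,\psi'$ be the endpoints of an arc of a curve \eqref{curve} contained in $\cK$. For every $T\ge3$ one can construct log-price processes $X$ and $X'$ with these parameters on one probability space so that
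\[
\EE\sup_{t\le T}|X_t-X'_t|\le C\,|\kappa-\kappa'|\log T .
\]
The constant depends only on $\cK$, $\sigma$, $\varrho$ and $y_0$.
\end{Thm}

We first introduce the notation for the proof. Let $\cS$ be the class of functionals $F(x)=f(x(s_1),\dots,x(s_d))$, where $s_l\in[0,T]$ and $f$ is smooth and bounded together with all its derivatives. Let $F_l\in\cS$ correspond to the $l$-th partial derivative of $f$, and put $\nabla F[y]=\sum_lF_l\,y(s_l)$. Inside expectations, functionals are evaluated at $X$.

For a $\mathbb C^2$-valued progressive process $u$ with $\EE\int_0^\infty|u|^2\dd t<\infty$, let $\delta(u)=\int_0^\infty u\cdot\dd\bW$. Define $r=r[u]$ and $x=x[u]$, both starting from $0$, by
\begin{equation}\label{response}
\begin{gathered}
\dd r=\Bigl(-\lambda r+\frac\sigma2u_1\Bigr)\dd t,\qquad \lambda=\frac\kappa2+\frac{a-\sigma^2/4}{2Y},\\
\dd x=r\,\bn\cdot\dd\bW+R\,(\bn\cdot u-r)\,\dd t .
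\end{gathered}
\end{equation}
These are the first order changes of $R$ and $X$ when the drift $u$ is added to $\bW$. By Lemma \ref{IBP1},
\begin{equation}\label{ibp1}
\EE(F\,\delta(u))=\EE\nabla F[x[u]],\qquad F\in\cS .
\end{equation}

For a bounded interval $I$ put
\[
e_I(t)=\frac{|I\cap[0,t]|}{|I|},\qquad \partial_IF=\nabla F[e_I],\qquad
\zeta_I=\frac1{\orho|I|}\int_I\frac{\dd B_t+\ii\,\dd\widetilde B_t}{R_t},
\]
where $\widetilde B$ is an additional independent Wiener process. The operators $\partial_I$ commute with each other and with $F\mapsto F_l$. Lemma \ref{IBP2} allows us to replace them by the multipliers $\zeta_I$, which are of order $|I|^{-1/2}$. We write $\cG$ for the $\sigma$-algebra generated by $W$.

\begin{proof}[Proof of Theorem \ref{Thm_coupling}]
\emph{Step 1: reduction.}
The same independent copy of $J$ can be added to both processes, so we may take $J=0$. A dot will denote the derivative with respect to $\kappa$ along the arc. It is enough to prove, at each point of the arc, that
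\begin{equation}\label{goal}
\Bigl|\frac{\dd}{\dd\kappa}\EE F\Bigr|\le C\log T\qquad\text{for all }F\in\cS\text{ with }\sum_l|F_l|\le1 .
\end{equation}
Indeed, by piecewise linear interpolation and mollification, every bounded $1$-Lipschitz functional on $C[0,T]$ is a bounded pointwise limit of such $F$. The theorem then follows from the Kantorovich--Rubinstein duality and the existence of optimal couplings \cite[Theorems 4.1 and 5.10]{Vil}. We fix $F$ as in \eqref{goal}, so that $|\nabla F[y]|\le\max_l|y(s_l)|$.

\medskip
\emph{Step 2: blocks.}
Let $K=\lceil\log T\rceil+2$ and $H=C_0K$, where the constant $C_0\ge1$ is chosen below. Put $I_i=((i-1)H,iH]$ for $i\ge1$, and write $e_i,\partial_i,\zeta_i$ for $e_{I_i},\partial_{I_i},\zeta_{I_i}$. Let $n=2^N$ be the least power of two with $nH\ge T$. Then $n\le2T$, so that
\begin{equation}\label{max}
\Bigl\|\max_{i\le n}|\xi_i|\Bigr\|_\nu\le n^{1/\nu}\max_{i\le n}\|\xi_i\|_\nu\le C\max_{i\le n}\|\xi_i\|_\nu,\qquad\nu\ge K,
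\end{equation}
for any random variables $\xi_i$. Let $\cD$ be the tree of dyadic subintervals of $(0,nH]$ whose leaves are $I_1,\dots,I_n$.

Given $\cG$, each $\zeta_I$ is a centered Gaussian variable. Lemma \ref{moments} therefore gives $\|\zeta_I\|_{2K}\le C\sqrt{K/|I|}$ for $I\in\cD$, with $C$ independent of $C_0$. We choose $C_0$ so that
\begin{equation}\label{zeta}
\|\zeta_I\|_{2K}\le\frac{r_0}{2\ee},\qquad I\in\cD .
\end{equation}
Since $\cD$ has at most $4T$ elements, the variable $\Xi=1+\sum_{I\in\cD}(2|\zeta_I|/r_0)^K$ satisfies
\begin{equation}\label{Xi}
\|\Xi\|_2\le5,\qquad (|\zeta_I|/r_0)^k\le2^{-k}\,\Xi\quad\text{for }I\in\cD,\ 0\le k\le K .
\end{equation}
Let $v$ be the process \eqref{vh} with $h=(\dot a,1,\dot\mu)$. By \eqref{girsanov},
\begin{equation}\label{score}
\frac{\dd}{\dd\kappa}\EE F=\sum_{i=1}^n\EE\bigl(F\,\delta(v\one_{I_i})\bigr).
\end{equation}

\medskip
\emph{Step 3: an identity for the score of one block.}
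Put
\[
G(q)=\dot\Lambda(q)=\dot\mu q+\dot a\,p(q)+a\,\dot p(q).
\]
Since $\fm$ and $\fv$ are constant along the arc,
\begin{equation}\label{cubic}
G(0)=G'(0)=G''(0)=0 .
\end{equation}
Also $\dot p(0)=0$, and the $k$-th Taylor coefficients of $G$ and $\dot p$ are at most $Cr_0^{-k}$ in modulus.

Fix $i\le n$ and $|q|\le r_0$. Put $w=v+(\sigma\dot p(q)R,0)$, and define $u=u_i^q$ by the feedback rule
\[
u=b(q)\,r+w\one_{I_i},\qquad r=r[u].
\]
Explicitly,
\begin{equation}\label{rexplicit}
r_t=\frac\sigma2\int_{I_i\cap[0,t]}\exp\Bigl\{-\int_s^t\Bigl(\lambda_\tau-\frac{\sigma b_1(q)}2\Bigr)\dd\tau\Bigr\}\,w_1(s)\,\dd s .
\end{equation}
Thus $r$ and $u$ are $\cG$-measurable and analytic in $q$. Write $x=x_i^q=x[u_i^q]$. The bounds of Step 4 show that $u$ is square integrable, that $x(t)$ converges in $L^2$ to a limit $x(\infty)$, uniformly in $q$, and that $R_tr_t\to0$ in probability. We claim that
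\begin{equation}\label{key}
\delta(v\one_{I_i})=H\,G(q)-\dot p(q)\,\Delta_iY+\delta(u_i^q)-q\,x_i^q(\infty),
\end{equation}
where $\Delta_iY=Y_{iH}-Y_{(i-1)H}$.

To see this, let $y=2Rr$. By \eqref{R} and \eqref{response},
\[
\dd y=\sigma r\,\dd W+R\,(\sigma u_1-2\kappa r)\,\dd t .
\]
Using \eqref{riccati}, we obtain
\[
\dd(qx+py)=r\,b\cdot\dd\bW+R\,\bigl(b\cdot u-(q+2\kappa p)r\bigr)\dd t=r\,b\cdot\dd\bW+R\,b\cdot w\,\one_{I_i}\dd t .
\]
Integration over $[0,\infty)$ gives
\[
q\,x(\infty)=\delta(u)-\int_{I_i}w\cdot\dd\bW+\int_{I_i}R\,b\cdot w\,\dd t .
\]
By the equation for $Y$ and by \eqref{vh},
\begin{gather*}
\int_{I_i}w\cdot\dd\bW=\delta(v\one_{I_i})+\dot p\,\Bigl(\Delta_iY-aH+\kappa\int_{I_i}Y\,\dd t\Bigr),\\
R\,b\cdot w=q\dot\mu+p\,(\dot a-Y)+\sigma b_1\dot p\,Y .
\end{gather*}
The total coefficient of $\int_{I_i}Y\,\dd t$ is $\sigma b_1\dot p-p-\kappa\dot p$. It vanishes, as one sees by differentiating \eqref{riccati} along the arc. This proves \eqref{key}.

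\medskip
\emph{Step 4: bounds for the response.}
The real part of $\lambda-\sigma b_1(q)/2$ is at least $\lambda^\circ=\lambda-\kappa/4$. We have $\lambda^\circ\ge\kappa/4$ and $|w_1|\le C(R+R^{-1})\le C(R+\lambda^\circ)$. So \eqref{rexplicit} shows that $r$ vanishes before $I_i$ and that
\[
|r_t|\le C\int_{I_i\cap[0,t]}\ee^{-\kappa(t-s)/4}R_s\,\dd s+C\ee^{-\kappa(t-iH)^+/4}.
\]
By Young's inequality for $j=0$ and the Cauchy--Schwarz inequality for $j\ge1$,
\begin{equation}\label{rbound}
\int_{I_{i+j}}|r|^2\dd t\le C\ee^{-cj}\Bigl(H+\int_{I_i}Y\,\dd t\Bigr),\qquad j\ge0 .
\end{equation}

Let $O_{i,j}$ be the oscillation of $x_i^q$ over $I_{i+j}$. The drift of $x_i^q$ is bounded in modulus by $CR|r|+C(1+Y)\one_{I_i}$. For its martingale part we use the Burkholder--Davis--Gundy inequality in the form
\[
\Bigl\|\sup_t|M_t|\Bigr\|_\nu\le C\sqrt\nu\,\bigl\|\langle M\rangle_\infty^{1/2}\bigr\|_\nu,\qquad\nu\ge2,
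\]
valid for continuous local martingales starting from $0$, see \cite{BY}. As $K\le H$, Lemma \ref{moments} and \eqref{rbound} yield
\begin{equation}\label{osc}
\|O_{i,j}\|_K\le CH\ee^{-cj},\qquad\text{and hence}\qquad\|x_i^q(\infty)\|_2\le CH .
\end{equation}
Put $V_i^q=x_i^q-x_i^q(\infty)\,e_i$. This process vanishes before $I_i$. Its modulus is at most $2\sum_jO_{i,j}$ on $I_i$, and at most $\sum_{j\ge l}O_{i,j}$ on $I_{i+l}$ for $l\ge1$. By \eqref{max} and \eqref{osc},
\begin{equation}\label{V}
\Bigl\|\sup_t\sum_{i=1}^n|V_i^q(t)|\Bigr\|_2\le\sum_{j\ge0}(j+2)\Bigl\|\max_{i\le n}O_{i,j}\Bigr\|_2\le CH .
\end{equation}

The variable $x_i^q(t)$ is the sum of a $\cG$-measurable variable and $\orho\int_0^tr\,\dd B$. In the notation of Lemma \ref{IBP2} with $I=I_i$,
\[
x_i^{q\sharp}(t)=\frac1H\int_{I_i\cap[0,t]}\frac{r_s}{R_s}\,\dd s .
\]
By the Cauchy--Schwarz inequality, \eqref{rbound} and Lemma \ref{moments}, $\|\sup_t|x_i^{q\sharp}(t)|\|_K\le C$. Since $V_i^{q\sharp}=x_i^{q\sharp}-x_i^{q\sharp}(\infty)e_i$ vanishes outside $I_i$, we get
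\begin{equation}\label{Vsharp}
\|x_i^{q\sharp}(\infty)\|_2\le C,\qquad\Bigl\|\sup_t\sum_{i=1}^n|V_i^{q\sharp}(t)|\Bigr\|_2\le C .
\end{equation}

\medskip
\emph{Step 5: replacing $q$ by $\partial_i$.}
Let $u_{i,k}=(2\pi\ii)^{-1}\oint_{|q|=r_0}u_i^q\,q^{-k-1}\dd q$ be the Taylor coefficients of $u_i^q$. Put $x_{i,k}=x[u_{i,k}]$ and $V_{i,k}=x_{i,k}-x_{i,k}(\infty)e_i$. By linearity and the stochastic Fubini theorem, $\delta(u_{i,k})$, $x_{i,k}$, $V_{i,k}$, $x^\sharp_{i,k}$ and $V^\sharp_{i,k}$ are given by the same Cauchy integral of the corresponding objects indexed by $q$. In particular, $r_0^k|V_{i,k}(t)|$ is at most the average of $|V_i^q(t)|$ over the circle, and likewise for the others.

Take the coefficient of $q^k$ in \eqref{key}, multiply it by $\partial_i^kF$ and take expectations. By \eqref{ibp1},
\[
\EE\bigl(\partial_i^kF\,\delta(u_{i,k})\bigr)=\EE\nabla\partial_i^kF[V_{i,k}]+\EE\bigl(x_{i,k}(\infty)\,\partial_i^{k+1}F\bigr).
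\]
The last term cancels against the contribution of $-q\,x_i^q(\infty)$ at order $k+1$. Let $G_K$ and $\dot p_K$ be the Taylor polynomials of degree $K$. Summing over $0\le k\le K$ and over $i$, we find that \eqref{score} equals $\Sigma_1+\Sigma_2+\Sigma_3+\Sigma_4$, where
\begin{align*}
\Sigma_1&=\sum_{i=1}^n\sum_{k=0}^K\EE\nabla\partial_i^kF[V_{i,k}],&
\Sigma_2&=\sum_{i=1}^n\EE\bigl(x_{i,K}(\infty)\,\partial_i^{K+1}F\bigr),\\
\Sigma_3&=-\sum_{i=1}^n\EE\bigl(\Delta_iY\,\dot p_K(\partial_i)F\bigr),&
\Sigma_4&=H\sum_{i=1}^n\EE\bigl(G_K(\partial_i)F\bigr).
\end{align*}

\medskip
\emph{Step 6: the first three sums.}
By Lemma \ref{IBP2}(ii), applied to each $F_l$,
\[
\Sigma_1=\EE\nabla F\Bigl[\sum_{i=1}^n\sum_{k=0}^K\bigl(V_{i,k}\,\zeta_i^k-kV_{i,k}^\sharp\,\zeta_i^{k-1}\bigr)\Bigr].
\]
By \eqref{Xi}, the modulus of the function in brackets at time $t$ is at most $C\Xi$ times the average of $\sum_i(|V_i^q(t)|+|V_i^{q\sharp}(t)|)$ over $|q|=r_0$. Thus \eqref{V} and \eqref{Vsharp} give $|\Sigma_1|\le CH$.

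We have $|\partial_iF|\le1$. The same lemma, with \eqref{zeta}, \eqref{osc} and \eqref{Vsharp}, gives
\[
|\Sigma_2|\le\sum_{i=1}^n\EE\bigl|x_{i,K}(\infty)\zeta_i^K-Kx_{i,K}^\sharp(\infty)\zeta_i^{K-1}\bigr|\le CnH(2\ee)^{-K}\le C .
\]

For $\Sigma_3$ only, let $e_i$, $\partial_i$ and $\zeta_i$ be zero for $i=0$ and $i=n+1$. Write $\dot p_K(q)-\dot p_K(q')=(q-q')P(q,q')$ with a polynomial $P$. Since $\dot p_K(0)=0$, summation by parts and Lemma \ref{IBP2}(i) give
\[
\Sigma_3=\EE\nabla F\Bigl[\sum_{i=0}^n(e_{i+1}-e_i)\,Y_{iH}\,P(\zeta_{i+1},\zeta_i)\Bigr].
\]
Here $\sum_i|e_{i+1}-e_i|\le2$, and $|P(\zeta_{i+1},\zeta_i)|\le C\Xi$ by \eqref{Xi}. By Lemma \ref{moments} and \eqref{max}, $|\Sigma_3|\le C\|\max_{0\le i\le n}Y_{iH}\|_2\le CK$.

\medskip
\emph{Step 7: the dyadic sum.}
If $I\in\cD$ has the halves $I',I''\in\cD$, then $\partial_I=(\partial_{I'}+\partial_{I''})/2$. Define polynomials $P_0$ and $P_1$ by
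\[
G_K(q)=qP_0(q),\qquad \frac{G_K(q)+G_K(q')}2-G_K\Bigl(\frac{q+q'}2\Bigr)=(q-q')P_1(q,q').
\]
With $I^\circ=(0,nH]$, telescoping over the tree gives
\[
H\sum_{i=1}^nG_K(\partial_i)=|I^\circ|\,\partial_{I^\circ}P_0(\partial_{I^\circ})+\sum_I|I|\,(\partial_{I'}-\partial_{I''})P_1(\partial_{I'},\partial_{I''}),
\]
where $I$ runs over the elements of $\cD$ which are not leaves. By Lemma \ref{IBP2}(i), $\Sigma_4=\EE\nabla F[\mathcal V]$ with
\[
\mathcal V=|I^\circ|\,e_{I^\circ}P_0(\zeta_{I^\circ})+\sum_I|I|\,(e_{I'}-e_{I''})P_1(\zeta_{I'},\zeta_{I''}).
\]
By \eqref{cubic}, $P_0$ and $P_1$ have no terms of degree less than two. Hence \eqref{Xi} gives
\[
|P_0(\zeta_{I^\circ})|\le C\Xi|\zeta_{I^\circ}|^2,\qquad|P_1(\zeta_{I'},\zeta_{I''})|\le C\Xi(|\zeta_{I'}|^2+|\zeta_{I''}|^2).
\]
Moreover, $e_{I'}-e_{I''}$ takes values in $[0,1]$ and vanishes outside $I$.

Let $A_0\subset\dots\subset A_N=I^\circ$ be the elements of $\cD$ containing $t$. Put $A_0^*=A_0$, $A_l^*=A_l\setminus A_{l-1}$ for $l\ge1$, and $g_I=|I|^{1/2}|\zeta_I|$. As $I\mapsto|I|\zeta_I$ is additive, $g_{A_l}\le\sum_{j\le l}2^{(j-l)/2}g_{A_j^*}$. Young's inequality now yields
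\[
|\mathcal V(t)|\le C\Xi\sum_{l=0}^N\bigl(g_{A_l}^2+g_{A_l^*}^2\bigr)\le C\Xi\sum_{l=0}^Ng_{A_l^*}^2 .
\]
The intervals $A_l^*$ are disjoint, so the variables $\zeta_{A_l^*}$ are independent Gaussians given $\cG$. Normalizing each by its conditional variance, we see that the last sum is at most $\omega\chi_{A_0}$, where
\[
\omega=\max_{i\le n}\frac1{\orho^2H}\int_{I_i}\frac{\dd s}{Y_s},
\]
and $\chi_{A_0}$ has the chi-squared law with $2N+2\le CK$ degrees of freedom. By \eqref{max} and Lemma \ref{moments}, $\|\omega\|_{2K}\le C$ and $\|\max_{i\le n}\chi_{I_i}\|_{2K}\le CK$. H\"older's inequality gives $|\Sigma_4|\le CK$.

All four sums are $O(\log T)$, which proves \eqref{goal}.
\end{proof}

\section{Optimal rates for the drift parameters}\label{lower}

\begin{Thm}\label{Thm_lower}
Let the law of $L$ be arbitrary. Let $\phi$ be a $C^1$ function on $\Psi$ whose derivative along the curves \eqref{curve} is non-zero at some interior point of $\cK$. There is $c>0$ such that, for all $T\ge3$, all $0<\varepsilon\le\log T$ and every estimator $\widehat\phi$,
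\[
\sup_{\psi\in\cK}\ \sup_Z\ \PP\Bigl(|\widehat\phi-\phi(\psi)|\ge c\Bigl(\frac1{\sqrt T}+\frac\varepsilon{\log T}\Bigr)\Bigr)\ge\frac13 .
\]
This applies to each of $\theta$, $\kappa$ and $\mu$.
\end{Thm}

\begin{proof}
Choose an arc in $\cK$ on which $|\dot\phi|$ is bounded away from zero. For a small constant $c_0$, take two points $\psi,\psi'$ on it with
\[
|\kappa-\kappa'|=c_0\max\{T^{-1/2},\ \varepsilon/\log T\}.
\]
The two log-prices can be coupled so that the event $\Omega_0=\{\sup_{t\le T}|X_t-X'_t|\le\varepsilon\}$ has probability at least $1-Cc_0\ge2/3$. If the maximum is $\varepsilon/\log T$, this follows from Theorem \ref{Thm_coupling} and Markov's inequality. Otherwise it follows from the total variation bound after \eqref{girsanov}.

Put $Z=X$. Put $Z'=X$ on $\Omega_0$ and $Z'=X'$ elsewhere. These are $\varepsilon$-observations under $\psi$ and $\psi'$, and they coincide on $\Omega_0$. On that event, at least one of $|\widehat\phi(Z)-\phi(\psi)|$ and $|\widehat\phi(Z')-\phi(\psi')|$ is not smaller than $|\phi(\psi)-\phi(\psi')|/2$. This proves the inequality.

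For the last statement, $\dot\kappa=1$ and $\dot\mu=\dot\theta/2$, and $\dot\theta\ne0$ unless $\sigma=2\varrho\kappa$.
\end{proof}

Theorems \ref{Thm_upper} and \ref{Thm_lower} together give the result announced in the Introduction.

\begin{Cor}\label{Cor_rates}
Assume \eqref{expmom}, and let $\varepsilon=\varepsilon_T$ as $T\to\infty$. For each of $\theta$, $\kappa$ and $\mu$, the minimax rate over $\cK$ and over all $\varepsilon$-observations is
\begin{enumerate}
\item[\rm(i)] $T^{-1/2}$, if $\varepsilon=O(T^{-1/2})$;
\item[\rm(ii)] $\varepsilon/\log T$, if $T^{-\gamma}\le\varepsilon\le\log T$ for some $\gamma<1/2$.
\end{enumerate}
Uniformly consistent estimators exist if and only if $\varepsilon=o(\log T)$.
\end{Cor}

\begin{Rem}
For fixed $\varepsilon$, a smooth function of $\psi$ can be estimated faster than $1/\log T$ only if, in the interior of $\cK$, it is locally a function of $(\fm,\fv)$. Some such functions can: $Z_T/T$ estimates $\mu-\theta/2$ at rate $T^{-1/2}$, although neither $\mu$ nor $\theta$ admits a polynomial rate. The lower bound remains valid, of course, if $\sigma$, $\varrho$ or the law of $L$ are unknown.
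\end{Rem}

\begin{Rem}\label{gap}
If $\varepsilon\sqrt T\to\infty$ and $\log(\varepsilon\sqrt T)=o(\log T)$, the upper and lower bounds differ by a factor of order at most $\log T/\log(\varepsilon\sqrt T)$. We have not closed this gap. Also, the error constructed in the proof of Theorem \ref{Thm_lower} depends on the future of the path. We make no claim about the optimal rate for the drift when the errors are required to be non-anticipating.
\end{Rem}

\section{Optimal rate for $\sigma$ and $\varrho$}\label{diffusion}

Now $T$ is fixed, $\varepsilon\downarrow0$, and all five parameters are unknown. They range over a compact set $\cK'$ of admissible values with non-empty interior, on which $\theta\kappa>\sigma^2/2$. Lemma \ref{moments} holds uniformly on $\cK'$, with the same proof. The law of $L$ is known but arbitrary.

\begin{Thm}\label{Thm_sigma}
{\rm(i)} There are estimators such that
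\[
\lim_{A\to\infty}\limsup_{\varepsilon\downarrow0}\ \sup_{\cK'}\ \sup_Z\ \PP\bigl(|\widehat\sigma-\sigma|+|\widehat\varrho-\varrho|>A\varepsilon^{1/4}\bigr)=0 .
\]
{\rm(ii)} For every $A>0$,
\[
\liminf_{\varepsilon\downarrow0}\ \inf_{\widehat\sigma}\ \sup_{\cK'}\ \sup_Z\ \PP\bigl(|\widehat\sigma-\sigma|\ge A\varepsilon^{1/4}\bigr)>0,
\]
and the same holds for $\varrho$.
\end{Thm}

This is the rate known for $1/\varepsilon$ exact observations, see Hoffmann \cite{Hof} and Vetter \cite{Vet}; for the effect of jumps of infinite variation in that setting, see Liu \cite{Liu}. Our estimator combines the trigonometric statistics of Todorov and Tauchen \cite{TT} with the autocovariance correction of Zhou \cite{Zhou}.

\begin{proof}
Write $\beta=\bn\cdot\bW$.

(i) Let $k=\lceil\varepsilon^{-1/2}\rceil$, $\ell=T/k$ and $h=T/k^2$, so that $h\asymp\ell^2\asymp\varepsilon$. Let $\Delta_i$ be the increment over $(ih,(i+1)h]$, and let block $j$ consist of the indices $jk\le i<(j+1)k$. We write $O_\nu(\cdot)$ for bounds in $L^\nu$.

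The process $U=\ee^{-Y/2}$ has a bounded drift and the martingale part $M=-\frac\sigma2\int RU\,\dd W$, whose integrand is bounded. The number $\varphi=\EE\exp\{\ii J_h/\sqrt h\}$ tends to $1$, because $J$ has no Gaussian part. Put
\[
\xi_i=\varphi^{-1}\exp\{\ii\Delta_iZ/\sqrt h\},\qquad
\xi_i^\circ=\varphi^{-1}\exp\{\ii(R_{ih}\Delta_i\beta+\Delta_iJ)/\sqrt h\}.
\]
By \eqref{R} and Lemma \ref{moments}, $R_t-R_s=O_4(|t-s|^{1/2})$. Hence, whatever $Z$ is,
\[
\xi_i=\xi_i^\circ+O_4(\sqrt h+\varepsilon/\sqrt h)=\xi_i^\circ+O_4(\ell).
\]
Furthermore,
\begin{equation}\label{xi}
\EE(\xi_i^\circ\mid\cF_{ih})=U_{ih},\qquad \EE(\xi_i^\circ\Delta_iW\mid\cF_{ih})=\ii\varrho\sqrt h\,R_{ih}U_{ih}.
\end{equation}

With sums over block $j$, let $\overline U_j=k^{-1}\sum\operatorname{Re}\xi_i$ and $\Pi_j=\sqrt h\sum\operatorname{Im}\xi_i$. Put also
\[
z_j=\frac1k\sum(\operatorname{Re}\xi_i^\circ-U_{ih}+M_{ih}-M_{j\ell}),\quad
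\Pi_j^\circ=\sqrt h\sum\operatorname{Im}\xi_i^\circ,\quad d_j=M_{(j+1)\ell}-M_{j\ell}.
\]
These three variables are $\cF_{(j+1)\ell}$-measurable, centered given $\cF_{j\ell}$, and $O_4(\sqrt\ell)$. We have
\[
\overline U_j=U_{j\ell}+z_j+O_4(\ell),\qquad \Pi_j=\Pi_j^\circ+O_4(\ell),\qquad U_{(j+1)\ell}-U_{j\ell}=d_j+O(\ell).
\]
With sums over $1\le j\le k-3$, define
\[
\Gamma_0=\ell\sum g(\overline U_j),\quad
\Gamma_1=\sum(\overline U_{j+1}-\overline U_j)(\overline U_{j+2}-\overline U_{j-1}),\quad
\Gamma_2=\sum\Pi_j(\overline U_{j+1}-\overline U_{j-1}),
\]
where $g(u)=-2u^2\log u$ on $(0,1]$ and $g=0$ elsewhere. As $g$ is Lipschitz, $\Gamma_0=\Theta+O_2(\sqrt\ell)$ with $\Theta=\int_0^TYU^2\dd t$. Up to $O_2(\sqrt\ell)$, the other two statistics are
\[
\sum(d_j+z_{j+1}-z_j)(d_{j-1}+d_j+d_{j+1}+z_{j+2}-z_{j-1}),\qquad
\sum\Pi_j^\circ(d_{j-1}+d_j+z_{j+1}-z_{j-1}).
\]
Products of factors with different indices form finitely many sums of martingale differences, each of which is $O_2(\sqrt k\,\ell)=O_2(\sqrt\ell)$. The terms $z_{j+1}d_{j+1}-z_jd_j$ telescope. What remains is $\sum d_j^2$ and $\sum\Pi_j^\circ d_j$. By compensation within each block, these are, up to $O_2(\sqrt\ell)$,
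\[
\langle M\rangle_T\qquad\text{and}\qquad\sqrt h\sum_i\EE(\operatorname{Im}\xi_i^\circ\,\Delta_iM\mid\cF_{ih}).
\]
Since $\Delta_iM=-\frac\sigma2R_{ih}U_{ih}\Delta_iW+O_2(h)$, \eqref{xi} gives
\[
\Gamma_1=\frac{\sigma^2}4\Theta+O_2(\sqrt\ell),\qquad \Gamma_2=-\frac{\varrho\sigma}2\Theta+O_2(\sqrt\ell).
\]
Here $\sqrt\ell\asymp\varepsilon^{1/4}$, and $1/\Theta$ is tight uniformly on $\cK'$ because $y_0>0$. So (i) holds with $\widehat\sigma=2\sqrt{\Gamma_1/\Gamma_0}$ and $\widehat\varrho=-2\Gamma_2/(\widehat\sigma\Gamma_0)$, defined arbitrarily unless $\Gamma_0,\Gamma_1>0$.

(ii) Fix an interior point of $\cK'$. Obtain $(\sigma',\varrho')$ by adding $2A\varepsilon^{1/4}$ to the coordinate in question. Put
\[
W'=\varrho'\beta+\sqrt{1-\varrho'^2}\,(\orho W-\varrho B),\qquad N=(\sigma'W'-\sigma W)/2,
\]
so that $\dd\langle N\rangle/\dd t\le C\sqrt\varepsilon$. Applying Lemma \ref{track} twice, we obtain processes $f_1,f_2$ adapted to $\bW$, with $\EE\int_0^T(f_1^2+f_2^2)\,\dd t\le C$, such that
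\[
E_1=N-\int f_1\,\dd t,\qquad E_2=\int E_1\,\dd\beta-\int f_2\,\dd t
\]
satisfy $|E_1|\le\sqrt\varepsilon$ and $|E_2|\le\varepsilon$ on $[0,T]$. Put $R'=R+E_1$ and $X'=X+E_2$. The continuous martingale parts of these processes are $\sigma'W'/2$ and $\int R'\dd\beta$, as \eqref{X} and \eqref{R} require for $(\sigma',\varrho')$.

Let $\tau$ be the first time at which $R$ leaves $(1/C_2,C_2)$ or $\int(f_1^2+f_2^2)\,\dd t$ reaches $C_2$. Choose $C_2$ so that $\PP(\tau>T)\ge1/2$ for all small $\varepsilon$. Before $\tau$, the diffusion matrix of $(R',X')$ has a bounded inverse. The drifts differ from those required by \eqref{X} and \eqref{R} by at most $C(1+|f_1|+|f_2|)$.

A Girsanov transformation with an integrand $u$ satisfying $\int_0^T|u|^2\dd t\le C$ therefore gives a measure $\PP'$ under which $(R',X')$ follows the model with $(\sigma',\varrho')$ up to $\tau\wedge T$. After $\tau$ we redefine $(R',X')$ as the solution of that model. Since $u$ depends only on $\bW$, the process $J$ keeps its law and its independence. By the Cauchy--Schwarz inequality, $\PP(\Omega_1)^2\le\ee^C\PP'(\Omega_1)$ for every event $\Omega_1$.

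Under $\PP$ take $Z=X$, and under $\PP'$ take $Z'_t=X'_t-E_2(t\wedge\tau)$. These $\varepsilon$-observations coincide on $\{\tau>T\}$. On that event any estimator errs by at least $A\varepsilon^{1/4}$ for one of the two parameter values. So one of the two error probabilities is at least $\ee^{-C}/16$.
\end{proof}

\appendix

\bigskip\noindent{\bfseries\Large Appendix}

\section{Integration by parts}

We use the notation of Section \ref{coupling}, with $J=0$.

\begin{Lem}\label{IBP1}
Formula \eqref{ibp1} holds for every $F\in\cS$ and every square integrable progressive $u$.
\end{Lem}

\begin{proof}
Al\`os and Ewald \cite{AE} proved that, under the Feller condition, $R_t$ belongs to the Malliavin--Sobolev space $\mathbb D^{1,2}$, with derivative $\frac\sigma2\exp\{-\int_s^t\lambda_\tau\,\dd\tau\}$ with respect to $W$ at time $s\le t$. This derivative is bounded, and its integral against $u_1$ is $r_t[u]$. By the rules for differentiating Lebesgue and It\^o integrals, $X_t\in\mathbb D^{1,2}$. As $u$ is adapted, the stochastic Fubini theorem shows that the derivative of $X_t$ in the direction $u$ is $x_t[u]$. The claim follows from the chain rule and the duality between the derivative and the It\^o integral \cite[Section 1.3]{Nua}.
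\end{proof}

\begin{Lem}\label{IBP2}
Let $F\in\cS$, and let $I,I'$ be bounded intervals.

{\rm(i)} If $U\in L^2$ is $\cG$-measurable and $P$ is a polynomial, then
\[
\EE\bigl(U\,P(\partial_I,\partial_{I'})F\bigr)=\EE\bigl(U\,P(\zeta_I,\zeta_{I'})F\bigr).
\]

{\rm(ii)} Let $V=V_0+\int_0^\infty g\,\dd B$ with $\cG$-measurable $V_0$ and $g$, and put $V^\sharp=(\orho|I|)^{-1}\int_Ig_t/R_t\,\dd t$. If $V,V^\sharp\in L^2$, then
\[
\EE(V\,\partial_I^kF)=\EE\bigl((V\zeta_I^k-kV^\sharp\zeta_I^{k-1})F\bigr),\qquad k\ge0 .
\]
\end{Lem}

\begin{proof}
Condition on $\cG$. Adding the drift $z\one_I/(\orho|I|R)$ to $B$ adds $ze_I$ to $X$ and $zV^\sharp$ to $V$. The Cameron--Martin density of this shift is the average of $\ee^{z\zeta_I}$ over $\widetilde B$. Hence
\[
\EE\bigl(V\,F(X+ze_I)\mid\cG\bigr)=\EE\bigl((V-zV^\sharp)\,\ee^{z\zeta_I}F(X)\mid\cG\bigr).
\]
Differentiate $k$ times at $z=0$ and take expectations, noting that $\zeta_I$ has all moments by Lemma \ref{moments}. This gives (ii). Part (i) follows in the same way from the shift by $ze_I+z'e_{I'}$.
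\end{proof}

\section{Tracking a martingale}

For a Wiener process, the strategy in the next lemma is the optimal adaptive pursuit of Lifshits and Setterqvist \cite{LS}.

\begin{Lem}\label{track}
Let $N$ be a continuous martingale with $N_0=0$ and $\dd\langle N\rangle_t=\gamma_t\,\dd t$, where $0\le\gamma_t\le\overline\gamma$. For every $\eta>0$ there is a progressive $f$ such that
\[
\sup_{t\le T}\Bigl|N_t-\int_0^tf_s\,\dd s\Bigr|<\eta,\qquad\EE\int_0^Tf_t^2\,\dd t\le\frac{\pi^2\overline\gamma^2T}{4\eta^2}.
\]
\end{Lem}

\begin{proof}
Put $\omega=\pi/(2\eta)$. Solve $E=N-\int f\,\dd t$ with $f=\omega\gamma\tan(\omega E)$ pathwise, until $|E|$ reaches $\eta$. By It\^o's formula,
\[
-\log\cos(\omega E_t)+\frac{\omega^2}2\int_0^t\gamma\tan^2(\omega E)\,\dd s=\frac{\omega^2}2\langle N\rangle_t+\omega\int_0^t\tan(\omega E)\,\dd N .
\]
After localization, both terms on the left have expectation at most $\omega^2\overline\gamma T/2$. The first bound shows that $|E|$ does not reach $\eta$ on $[0,T]$. The second gives the estimate for $f$.
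\end{proof}

\end{document}
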